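# HOW MUCH CAN YOU HARM ME IF YOU FOOL ME?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker acts on a theory that may be fabricated, and tests it against the data. Her payoffs lie in $[0,1]$ and her actions do not affect the data. Echenique and Shmaya found a test under which the harm from each accepted theory vanishes as her discount factor $\lambda$ tends to one. We determine the best guarantee that holds for all theories at once. If a true theory may be rejected with probability $\alpha\in(0,1)$, one test keeps the harm below $c(\alpha)\sqrt{(1-\lambda)/2}+O((1-\lambda)^{3/4})$ for every theory, decision problem and discount factor. The constant $c(\alpha)$ comes from an optimal stopping problem, and for the worst initial belief no test has a smaller one. Tests that put a cutoff on the likelihood ratio have a strictly larger worst-case constant. Letting $\alpha$ tend to zero recovers the theorem of Echenique and Shmaya; at $\alpha=0$ no rate can be guaranteed.

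## 1. Introduction

An investor is offered a theory of stock prices. She already has a view of the market, and the theory recommends trades that her own view does not. She decides to follow it, on the understanding that its author owes her compensation if the theory fails a test. This leaves her exposed in one event: the theory passes, and its trades earn less than hers would have. Call the expected shortfall on the passing event, computed under her own view, the *harm*. How small can a test make the harm, if it must also treat a true theory fairly?

Echenique and Shmaya (2007) posed this problem. They constructed a test that passes a true theory with probability one, and under which the harm from any fixed theory vanishes as the investor becomes patient. The patience required depends on the theory. An investor with a given discount factor, facing someone who may choose what to tell her, therefore gets no guarantee.

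We find the best guarantee for such an investor. Allow the test to reject a true theory with probability $\alpha>0$. We show that there is a test whose harm is at most
$$c(\alpha)\sqrt{\frac{1-\lambda}{1+\lambda}}+K(\alpha)(1-\lambda)^{3/4}$$
for every theory and every discount factor $\lambda$. Here per-period payoffs lie in $[0,1]$, and actions do not influence outcomes. The test is deterministic and rejects in finite time. It is built from the theory and the investor's belief, without knowledge of her payoffs or her discount factor.

In the worst case over beliefs and theories, the constant $c(\alpha)$ cannot be lowered. This remains so if the test may randomize and is told the payoffs and the discount factor. To first order, then, protecting all decision makers who share a belief costs no more in the worst case than protecting one of them.

The result implies the theorem of Echenique and Shmaya, and we show that a positive $\alpha$ is necessary for any rate. It also lets us assess the likelihood-ratio tests that are standard in this literature. They achieve the right order in $1-\lambda$, but for every $\alpha\in(0,1)$ they miss the optimal constant, however their cutoff is chosen.

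**Testing experts.** Foster and Vohra (1998) and Sandroni (2003) showed that an ignorant forecaster can pass natural tests designed to pass the truth. One response is to ask what the tester loses when this happens. Echenique and Shmaya answer with the merging theorem of Blackwell and Dubins (1962). Olszewski and Pęski (2011) study contracts with the expert, and obtain first-best payoffs without discounting and, under further conditions, in the patient limit.

Three other papers are close to ours. Al-Najjar and Weinstein (2008) compare two experts by their likelihood ratio. Echenique and Shmaya observe that this test is conservative uniformly over theories, although it can reject the truth. Kavaler and Smorodinsky (2019) characterize a likelihood-ratio comparison with controlled errors. They bound, uniformly over forecasters, the number of substantial disagreements it needs to find the informed one. Pomatto (2021) shows that likelihood-ratio tests are optimal for screening informed from uninformed forecasters. These papers do not determine the least attainable harm.

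The order $\sqrt{1-\lambda}$ by itself follows from standard estimates, akin to the entropy bounds of Gossner (2011), and we record this in Proposition 4. Our contribution is the exact constant, and a single test that attains it. The proofs borrow several ideas. Bounding the variation of a martingale by duality and Brownian embedding is due to De Meyer (1998, 2010), following Mertens and Zamir (1977). Minimax arguments are familiar in expert testing from Sandroni (2003). We also use the pairwise rounding of Deville and Tillé (1998) and Srinivasan (2001), and the path switching of Karlin and McGregor (1959).

## 2. Model and Notation

We use the model of Echenique and Shmaya, with general time preferences. It has four ingredients.

- A finite or countable set $Z$ of at least two outcomes. The space $\Omega=Z^{\mathbb N}$ carries the product topology and its Borel sets, and $\Delta(\Omega)$ is the set of probability measures on it.
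- A *decision problem*: a finite set $A$ of actions and a payoff function $r:Z\times A\to[0,1]$.
- A summable sequence $w=(w_0,w_1,\dots)$ of nonnegative *weights*.
- The initial belief $\pi\in\Delta(\Omega)$ of the decision maker (DM).

For $\omega=(z_0,z_1,\dots)$ write $\omega|_n=(z_0,\dots,z_{n-1})$, and let $\mathcal F_n$ be the sigma algebra generated by $\omega|_n$. For a finite history $s$, the cylinder $N_s$ consists of the realizations that begin with $s$.

A *strategy* $f$ assigns an action to each finite history. Its payoff is
$$R_w(\omega,f)=\sum_n w_n\,r\big(z_n,f(\omega|_n)\big).$$
It is *$\nu$-optimal* if it maximizes the expectation of $R_w$ under $\nu\in\Delta(\Omega)$. Discounting is the case $w_n=(1-\lambda)\lambda^n$, for which we use the subscript $\lambda$ in place of $w$. In that case
$$\|w\|_2=\sigma_\lambda:=\sqrt{\frac{1-\lambda}{1+\lambda}},\qquad \|w\|_4\le(1-\lambda)^{3/4}.$$

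A *theory* is an element $\nu$ of $\Delta(\Omega)$. A *test* assigns to each theory a Borel set $T(\nu)$ on which the theory is accepted. The test has *level* $\alpha$ if $\nu(T(\nu))\ge1-\alpha$ for every $\nu$, and is *type-I error free* if it has level $0$. It *rejects in finite time* if every $T(\nu)$ is closed, so that each rejection is settled by a finite history. We write $\pi\ll_T\nu$ if the restriction of $\pi$ to $T$ is absolutely continuous with respect to $\nu$.

## 3. Optimal Conservatism

We first define the quantity to be minimized, and then state the results.

**Definition.** The *harm* from accepting $\nu$ on a set $T$ is
$$H_w(T;\pi,\nu)=\sup\int_T\big(R_w(\omega,g)-R_w(\omega,f)\big)\,\pi(d\omega).$$
The supremum is over all decision problems, all $\nu$-optimal $f$ and all $\pi$-optimal $g$.

Echenique and Shmaya call a test *$\pi$-conservative* if, for the given decision problem and each fixed $\nu$, this integral over $T(\nu)$ is asymptotically nonpositive as $\lambda\to1$.

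Let $B$ be a standard Brownian motion. For $h>0$ put
$$u_h(x)=1-\frac{h}{\max\{x,h\}},\qquad G(h)=\sup_{\tau\le1}\mathbb E\,u_h(B_\tau),$$
where $\tau$ ranges over stopping times. The function $G$ decreases continuously and strictly from $1$ to $0$ (Lemma 1). For $\alpha\in(0,1)$, define $c(\alpha)$ by
$$G(c(\alpha))=\alpha.$$

**Theorem 1.** *For every $\alpha\in(0,1)$ there is a constant $K(\alpha)$ with the following property. For every $Z$ and every $\pi\in\Delta(\Omega)$ there is a test $T$ of level $\alpha$, which rejects in finite time, such that $\pi\ll_{T(\nu)}\nu$ and*
$$H_w(T(\nu);\pi,\nu)\le c(\alpha)\|w\|_2+K(\alpha)\|w\|_4 \tag{1}$$
*for every theory $\nu$ and all weights $w$.*

The converse needs only the *guessing problem*, in which $Z=A=\{-1,1\}$ and $r(z,a)=1_{\{z=a\}}$. It covers randomized tests, which accept at $\omega$ with some probability $\phi(\omega)$.

**Theorem 2.** *Let $\alpha\in(0,1)$ and $\epsilon>0$, and consider the guessing problem.*

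1. *For every $\lambda$ close enough to $1$ there are $\pi$, $\nu$, a $\pi$-optimal $g$ and a $\nu$-optimal $f$ such that*
$$\int\phi(\omega)\big(R_\lambda(\omega,g)-R_\lambda(\omega,f)\big)\,\pi(d\omega)\ge(c(\alpha)-\epsilon)\,\sigma_\lambda$$
*for every Borel $\phi:\Omega\to[0,1]$ with $\int\phi\,d\nu\ge1-\alpha$.*
2. *Along a sequence of discount factors tending to $1$, the same holds with one belief $\pi$, which depends only on $\alpha$.*

Together the theorems give
$$\lim_{\lambda\to1}\ \frac{1}{\sqrt{1-\lambda}}\ \sup_\pi\ \inf_{T\text{ of level }\alpha}\ \sup_\nu\ H_\lambda(T(\nu);\pi,\nu)=\frac{c(\alpha)}{\sqrt2}.$$

All proofs are in Section 5. To see where $G$ comes from, suppose the tester knew DM's realized shortfall $D$. He could accept with probability $h/\max\{D,h\}$, which caps the harm at $h$. He would then reject a true theory with probability $\mathbb E_\nu u_h(D)$. Under $\nu$ the shortfall is dominated by a martingale with small increments, and so, approximately, by a stopped Brownian motion. A minimax argument removes the need to know $D$, and a rounding argument removes the randomization. For the converse we choose a belief under which rejection is equally useful at all realizations with $D>h$. The main difficulty is to show that the benchmark $g$ is optimal for that belief.

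## 4. Implications for familiar tests

We compare three kinds of test with the optimum. Let $L_n(\omega)=\pi(N_{\omega|_n})/\nu(N_{\omega|_n})$ be the likelihood ratio, taken to be infinite when the denominator vanishes.

**Instance 1 – The truth is never rejected.**

**Corollary 3.**

1. *For every $\pi$ there is a type-I error free test $T$ such that $H_\lambda(T(\nu);\pi,\nu)\to0$ as $\lambda\to1$, for every $\nu$.*
2. *Let $\epsilon(\lambda)>0$ tend to $0$ as $\lambda\to1$. There are $\pi$ and $\nu$ such that $H_\lambda(T;\pi,\nu)/\epsilon(\lambda)\to\infty$ for every set $T$ with $\nu(T)=1$.*

The first part recovers the main theorem of Echenique and Shmaya from Theorem 1. The second says that no rate can be added to their statement, even for one fixed theory.

**Instance 2 – A fixed cutoff.**

**Proposition 4.** *Let $\alpha\in(0,1)$ and $h=\sqrt{2\log(1/\alpha)}$. The test $T(\nu)=\{\sup_nL_n\le1/\alpha\}$ has level $\alpha$, and $H_w(T(\nu);\pi,\nu)\le(h+1/h)\|w\|_2$ for all $\nu$ and $w$.*

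*Remark.* By Lemma 1, $c(\alpha)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$. So the optimal constant grows slowly as the level shrinks, and this simple test is nearly optimal at very small levels.

**Instance 3 – The best cutoff.**

Call $T$ a *cutoff set* for $(\pi,\nu)$ if, up to $\nu$-null sets,
$$\{\Lambda<k\}\subseteq T\subseteq\{\Lambda\le k\}$$
for some $k\in[0,\infty]$, where $\Lambda$ is either $\lim_nL_n$ or $\sup_nL_n$. The acceptance regions of Neyman–Pearson tests are of this form. Let $\bar c(\alpha)$ be the unique positive solution $h$ of
$$(1-\alpha)\,\mathbb E(B_1-h)^+=\alpha h.$$

**Theorem 5.** *For every $\alpha\in(0,1)$ we have $\bar c(\alpha)>c(\alpha)$. For every $\epsilon>0$ and every $\lambda$ close enough to $1$, there are $\pi\ll\nu$ such that each cutoff set $T$ with $\nu(T)\ge1-\alpha$ satisfies*
$$H_\lambda(T;\pi,\nu)\ge(\bar c(\alpha)-\epsilon)\,\sigma_\lambda.$$

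*Remark.* Numerically, $0.97<c(0.05)<1.06$ and $\bar c(0.05)\approx1.16$. The lower estimate for $c$ uses $\tau=1$. The upper estimate replaces $u_h$ by a convex majorant, the positive part of its tangent at $1.45$.

## 5. Proofs

### 5.1. Preliminaries

Expectations and $L^p$ norms of functions on $\Omega$ are taken under $\nu$.

#### 5.1.1. The function $G$

**Lemma 1.** *$G$ is a convex, strictly decreasing bijection from $(0,\infty)$ onto $(0,1)$. Moreover $c(\alpha)\sim\sqrt{2\log(1/\alpha)}$ as $\alpha\to0$.*

*Proof.* Each $u_h(x)$ is convex in $h$, so $G$ is convex and hence continuous. The choice $\tau=1$ and the reflection principle give
$$\frac{\mathbb P(B_1>h+1)}{h+1}\le G(h)\le2\,\mathbb P(B_1>h).$$
A positive convex function that vanishes at infinity is strictly decreasing. Stopping at the level $\sqrt h$ shows that $G(h)\to1$ as $h\to0$. The display also gives $\log G(h)\sim-h^2/2$ as $h\to\infty$, which proves the last claim. $\square$

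From now on fix $\alpha\in(0,1)$, and put
$$c=c(\alpha),\qquad\gamma=\alpha-G(2c)\in(0,\alpha),\qquad\beta(w)=c\|w\|_2+\frac{\sqrt2}{\gamma}\|w\|_4.$$
Using convexity on $[c,2c]$ and monotonicity beyond $2c$, we get
$$G(y)\le\alpha-\gamma\min\{y/c-1,\,1\}\le\alpha-\gamma(1-c/y)\qquad\text{for }y\ge c. \tag{2}$$

#### 5.1.2. Martingales with bounded increments

Fix $\nu$. Let $\mathcal D(w)$ be the set of sums $D=\sum_nd_n$ in which $d_n$ is $\mathcal F_{n+1}$-measurable, $|d_n|\le w_n$, and $\mathbb E[d_n\mid\mathcal F_n]=0$. The terms are orthogonal, so
$$\|D\|_2\le\|w\|_2. \tag{3}$$

**Lemma 2.** *In any decision problem, if $f$ is $\nu$-optimal and $g$ is any strategy, there is $D\in\mathcal D(w)$ with $R_w(\cdot,g)-R_w(\cdot,f)\le D$, $\nu$-almost surely.*

*Proof.* Let $x_n=w_n\big(r(z_n,g(\omega|_n))-r(z_n,f(\omega|_n))\big)$ and $m_n=\mathbb E[x_n\mid\mathcal F_n]$. Then $|x_n|\le w_n$. Also $m_n\le0$, since otherwise changing $f$ at one history would improve it. Put $d_n=0$ if $w_n=0$, and otherwise
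$$d_n=x_n+\frac{-m_n}{w_n-m_n}(w_n-x_n).$$
Then $x_n\le d_n\le w_n$ and $\mathbb E[d_n\mid\mathcal F_n]=0$. $\square$

We use Skorokhod's embedding in the following form (Billingsley, 1995, Section 37).

**Proposition 6.** *If $\xi$ is a bounded random variable with mean zero, there is a stopping time $\rho$ of $B$ such that $B_\rho$ has the law of $\xi$, $\mathbb E\rho=\mathbb E\xi^2$, and $\mathbb E\rho^2\le4\,\mathbb E\xi^4$.*

**Lemma 3.** *If $w\ne0$, $D\in\mathcal D(w)$ and $h\ge\beta(w)$, then*
$$\mathbb E\,u_h(D)\le\alpha-\gamma\big(1-\beta(w)/h\big).$$

*Proof.* Apply Proposition 6 successively to the conditional law of $d_n$ given $d_0,\dots,d_{n-1}$. There are only countably many such laws. We obtain stopping times $0=\rho_0\le\rho_1\le\cdots$ such that $(B_{\rho_{n+1}}-B_{\rho_n})_n$ has the law of $(d_n)_n$. Given the Brownian path up to $\rho_n$, the duration $\rho_{n+1}-\rho_n$ has mean $t_n\le w_n^2$ and second moment at most $4w_n^4$.

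The limit $\rho=\lim\rho_n$ is integrable, $B_\rho$ has the law of $D$, and
$$\rho-\|w\|_2^2\le\sum_n(\rho_{n+1}-\rho_n-t_n).$$
The summands on the right are orthogonal, so their sum has $L^2$ norm at most $2\|w\|_4^2$. With $\tau=\min\{\rho,\|w\|_2^2\}$ it follows that
$$\mathbb E(B_\rho-B_\tau)^2=\mathbb E(\rho-\tau)\le2\|w\|_4^2.$$
The function $u_h$ is $1/h$-Lipschitz. By Brownian scaling, therefore,
$$\mathbb E\,u_h(D)\le G\big(h/\|w\|_2\big)+\sqrt2\,\|w\|_4/h.$$
Now apply (2) with $y=h/\|w\|_2$. $\square$

#### 5.1.3. Rounding

The next two lemmas turn a randomized test into a deterministic one. They allow $\nu$ to have atoms.

**Lemma 4.** *Let $I$ be finite. For $s\in I$, let $v_s$ be a vector in a Hilbert space, $\nu_s>0$ and $p_s\in[0,1]$. There is $x\in\{0,1\}^I$ with*
$$\sum_s\nu_sx_s\ge\sum_s\nu_sp_s\qquad\text{and}\qquad\Big\|\sum_s(x_s-p_s)v_s\Big\|\le2\Big(\sum_s\|v_s\|^2\Big)^{1/2}.$$

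*Proof.* Start at $x=p$. As long as two coordinates $i,j$ are fractional, consider the segment of $[0,1]^I$ through $x$ along which only they vary and $\sum_s\nu_sx_s$ is constant. Move to one of its endpoints at random, with mean displacement zero. After at most $|I|$ moves we reach a point $\tilde x$ with at most one fractional coordinate.

The moves are martingale differences, and a move by $(\delta_i,\delta_j)$ satisfies
$$\|\delta_iv_i+\delta_jv_j\|^2\le2\delta_i^2\|v_i\|^2+2\delta_j^2\|v_j\|^2.$$
Hence
$$\mathbb E\Big\|\sum_s(\tilde x_s-p_s)v_s\Big\|^2\le2\sum_s\operatorname{Var}(\tilde x_s)\|v_s\|^2\le\frac12\sum_s\|v_s\|^2.$$
Choose a realization that meets this bound, and round its fractional coordinate up. This adds at most $\max_s\|v_s\|$ to the norm. $\square$

**Lemma 5.** *Let $S\subseteq\Omega$ be Borel, and let $\phi$ and $X$ be Borel functions with $0\le\phi\le1_S$, $0\le X\le M$ and $\mathbb EX\le1$. For every $\delta>0$ there is a closed set $T\subseteq S$ such that $\nu(T)\ge\mathbb E\phi-\delta$ and*
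$$\mathbb E[X(1_T-\phi)D]\le\delta\|w\|_2+50M^{1/4}\|w\|_4$$
*for all $w$ and all $D\in\mathcal D(w)$.*

*Proof.* Let $\epsilon=\delta/(4+4M)$. Choose $m$, and a finite set $I\subseteq Z^m$ of histories with $\nu_s:=\nu(N_s)>0$, so that the following hold. The set $S'=\bigcup_{s\in I}N_s$ satisfies $\nu(S\triangle S')\le\epsilon^2$, and $X$ and $\phi$ are within $\epsilon$ in $L^2$ of their conditional expectations given $\mathcal F_m$.

Put $X'=\mathbb E[X\mid\mathcal F_m]$ and $\phi'=1_{S'}\mathbb E[\phi\mid\mathcal F_m]$, so that $\|\phi-\phi'\|_2\le2\epsilon$. Let $X_s$ and $p_s$ be the values of $X'$ and $\phi'$ on $N_s$. Then $\sum_s\nu_sX_s\le1$ and $\sum_s\nu_sX_s^2\le M$.

For $s\in I$ and $n\le m$ let $q_{s,n}=\nu_s/\nu(N_{s|_n})$. This is nondecreasing in $n$, and $\mathbb E[1_{N_s}\mid\mathcal F_n]=q_{s,n}1_{N_{s|_n}}$. For $n<m$, the increments
$$e_{s,n}=\mathbb E[1_{N_s}\mid\mathcal F_{n+1}]-\mathbb E[1_{N_s}\mid\mathcal F_n]$$
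therefore satisfy
$$\|e_{s,n}\|_2^2=\nu_s(q_{s,n+1}-q_{s,n}),\qquad\|e_{s,n}\|_1=2\nu_s\,\frac{q_{s,n+1}-q_{s,n}}{q_{s,n+1}}.$$
For $k\ge0$ let $J(s,k)=\{n<m:2^{-k-1}<q_{s,n+1}\le2^{-k}\}$. The differences $q_{s,n+1}-q_{s,n}$ sum to at most $2^{-k}$ over this set. Thus
$$\sum_{n\in J(s,k)}\|e_{s,n}\|_2^2\le2^{-k}\nu_s,\qquad\sum_{n\in J(s,k)}\|e_{s,n}\|_1\le4\nu_s. \tag{4}$$

Consider the Hilbert space of arrays $y=(y_{k,n})$ of functions in $L^2(\nu)$, with
$$\|y\|^2=\sum_{k,n}2^{k/2}\|y_{k,n}\|_2^2.$$
Let $v_s$ have entry $X_se_{s,n}$ at $(k,n)$ if $n\in J(s,k)$, and entry zero otherwise. By (4), $\sum_s\|v_s\|^2\le M\sum_k2^{-k/2}\le4M$. Take $x$ from Lemma 4, and put
$$y=\sum_s(x_s-p_s)v_s,\qquad T'=\bigcup_{s:\,x_s=1}N_s,\qquad\psi=X'(1_{T'}-\phi').$$
Then $\nu(T')\ge\mathbb E\phi'$ and $\|y\|\le4\sqrt M$.

Let $b_k$ be the sequence $(\|y_{k,n}\|_1)_n$. The second inequality in (4) gives $\|b_k\|_1\le4$, and the bound on $\|y\|$ gives $\|b_k\|_2\le4\sqrt M\,2^{-k/4}$. By Hölder's inequality,
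$$\|b_k\|_{4/3}\le\|b_k\|_1^{1/2}\|b_k\|_2^{1/2}\le4M^{1/4}2^{-k/8}.$$
We have $\mathbb E[\psi\mid\mathcal F_{n+1}]-\mathbb E[\psi\mid\mathcal F_n]=\sum_ky_{k,n}$. So, for every $D\in\mathcal D(w)$,
$$\mathbb E[\psi D]=\sum_{k,n}\mathbb E[y_{k,n}d_n]\le\sum_k\|b_k\|_{4/3}\|w\|_4\le50M^{1/4}\|w\|_4. \tag{5}$$

Finally, inner regularity provides a closed $T\subseteq T'\cap S$ with $\|1_T-1_{T'}\|_2\le2\epsilon$. Then $\nu(T)\ge\mathbb E\phi-4\epsilon$ and
$$\|X(1_T-\phi)-\psi\|_2\le(1+4M)\epsilon.$$
The lemma follows from (3) and (5). $\square$

### 5.2. Proof of Theorem 1

Fix $\pi$ and $\nu$. By Lebesgue's decomposition there is a Borel set $S_0$ with $\nu(S_0)=1$ on which $\pi$ has a density $L$ with respect to $\nu$. Put
$$S=S_0\cap\{L\le1/\gamma\},\qquad X=L1_S,\qquad q=\mathbb EX\le1.$$
Then
$$\nu(S^c)\le\gamma\,\mathbb E[L;\,L>1/\gamma]\le\gamma(1-q). \tag{6}$$

*Step 1: a randomized test.* Let $\Phi$ be the set of $\phi\in L^2(\nu)$ with $0\le\phi\le1_S$ and $\mathbb E\phi\ge1-\alpha$. It is convex and weakly compact, and it contains $1_S$.

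We claim that for each $w$ and each $D\in\mathcal D(w)$, some $\phi\in\Phi$ satisfies
$$\mathbb E[X\phi D]\le\beta(w). \tag{7}$$
This is trivial if $q=0$ or $w=0$. Otherwise let $h=\beta(w)/q$ and $\phi=1_S(1-u_h(D))$. By (6) and Lemma 3,
$$\mathbb E(1-\phi)\le\nu(S^c)+\mathbb E\,u_h(D)\le\gamma(1-q)+\alpha-\gamma(1-q)=\alpha.$$
Also $\phi D\le h$, so $\mathbb E[X\phi D]\le hq=\beta(w)$. This proves the claim.

The set $\mathcal C=\bigcup\{\mathcal D(w):\beta(w)\le1\}$ is convex, because $\beta$ is convex and
$$t\,\mathcal D(w)+(1-t)\,\mathcal D(w')\subseteq\mathcal D(tw+(1-t)w').$$
For a separately continuous bilinear function on a product of two convex sets, one of them compact, the infimum and supremum can be interchanged (Sion, 1958). Hence
$$\min_{\phi\in\Phi}\sup_{D\in\mathcal C}\mathbb E[X\phi D]=\sup_{D\in\mathcal C}\min_{\phi\in\Phi}\mathbb E[X\phi D]\le1.$$
Fix a minimizer $\phi$. By homogeneity it satisfies (7) for all $w$ and all $D\in\mathcal D(w)$.

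*Step 2: creating slack.* Let $Y=X\phi$ and $Y_m=\mathbb E[Y\mid\mathcal F_m]$. Choose $m\ge1$ with $\|Y-Y_m\|_2\le c/2$. Since $\mathbb EY\le1$ and $w_n\le\|w\|_4$,
$$\mathbb E[YD]=\mathbb E\Big[Y\sum_{n<m}d_n\Big]+\mathbb E\Big[(Y-Y_m)\sum_{n\ge m}d_n\Big]\le m\|w\|_4+\frac c2\|w\|_2.$$
Average this inequality and (7), with weights $1/m$ and $1-1/m$. Writing $\eta=c/(2m)$, we get
$$\mathbb E[X\phi D]\le\beta(w)+\|w\|_4-\eta\|w\|_2.$$
Now let $t=\min\{1,\eta\gamma/2\}$ and $\tilde\phi=(1-t)\phi+t1_S$, so that $\|X(\tilde\phi-\phi)\|_2\le\eta/2$. By (6) and (3),
$$\mathbb E\tilde\phi\ge1-\alpha+t(\alpha-\gamma),\qquad\mathbb E[X\tilde\phi D]\le\beta(w)+\|w\|_4-\frac\eta2\|w\|_2.$$

*Step 3: a deterministic test.* Apply Lemma 5 to $\tilde\phi$, with $M=1/\gamma$ and $\delta=\min\{\eta/2,\,t(\alpha-\gamma)\}$. We obtain a closed set $T(\nu)\subseteq S$ such that $\nu(T(\nu))\ge1-\alpha$ and
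$$\mathbb E[X1_{T(\nu)}D]\le\beta(w)+(1+50\gamma^{-1/4})\|w\|_4$$
for all $w$ and all $D\in\mathcal D(w)$.

On $T(\nu)$ the measure $\pi$ has density $X$ with respect to $\nu$. So $\pi\ll_{T(\nu)}\nu$, and Lemma 2 yields (1) with
$$K(\alpha)=\sqrt2/\gamma+1+50\gamma^{-1/4}.\qquad\square$$

*Remark.* The proof did not use the optimality of $g$. The guarantee holds against every alternative strategy.

### 5.3. Proof of Theorem 2

For $\kappa>0$ and random variables $L,D$ with integrable product, let
$$\Gamma(L,D)=\mathbb E\min\{LD,\kappa\}-\kappa\alpha.$$
If $0\le\phi\le1$, then $\phi LD\ge\min\{LD,\kappa\}-\kappa(1-\phi)$. Therefore
$$\mathbb E[\phi LD]\ge\Gamma(L,D)\qquad\text{whenever }\mathbb E\phi\ge1-\alpha. \tag{8}$$
We find a density $L$ and a shortfall $D$ with $\Gamma(L,D)=c$ in continuous time, and then pass to coin tosses.

**Lemma 6.** *There are $\kappa>0$, a stopping time $\tau\le1$ that attains $G(c)$, and a bounded random variable $L\ge0$ such that $\Gamma(L,B_\tau)=c$ and*
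$$L=1+\int_0^1\eta_t\,dB_t$$
*for a progressively measurable, square integrable process $\eta\ge0$.*

The sign of $\eta$ is what will make it optimal under DM's belief always to guess $1$.

*Proof.* Write $u=u_c$. For $t\le1$ let
$$V(t,x)=\sup_{\tau\le1-t}\mathbb E\,u(x+B_\tau).$$
Since $u$ is bounded and Lipschitz, $V$ is continuous and $C=\{(t,x):V(t,x)>u(x)\}$ is open. Let $\xi^{t,x}$ be the position of a Brownian motion started at $(t,x)$ when it first leaves $C$.

We use two standard facts (Peskir and Shiryaev, 2006, Corollary 2.9 and Section 7). First, stopping on leaving $C$ is optimal, so $V(t,x)=\mathbb E\,u(\xi^{t,x})$. Second, for bounded Borel $F$, the function $(t,x)\mapsto\mathbb E\,F(\xi^{t,x})$ is smooth in $C$ and is annihilated there by $\partial_t+\frac12\partial_x^2$.

*The shape of $C$.* The function $V$ is nonincreasing in $t$. So the sections $C_t=\{x:(t,x)\in C\}$ shrink as $t$ grows, and $V_{xx}=-2V_t\ge0$ in $C$.

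For $t<1$ we have $V>0$, so $C_t$ contains $(-\infty,c]$. Suppose $C_t$ had another component $(x_1,x_2)$, with $c<x_1<x_2\le\infty$. There $u$ is concave, so $V(t,\cdot)-u$ would be positive and convex. It would also tend to zero at both ends, using $u\le V\le1$ if $x_2=\infty$. This is impossible. Thus $C_t$ is an interval unbounded below.

*Two moments.* For $j=1,2$ and $(t,x)\in C$, put
$$\ell_j(t,x)=\mathbb E\big[(\xi^{t,x})^{-j};\ \xi^{t,x}>c\big].$$
Both are positive, because $V>0$. An exit before time $1$ occurs above $c$, so $\mathbb P(\xi^{t,x}=c)=0$.

We have $V(t,x+y)\ge\mathbb E\,u(\xi^{t,x}+y)$, with equality at $y=0$, where both sides are differentiable in $y$. Hence
$$V_x(t,x)=\mathbb E\,u'(\xi^{t,x})=c\,\ell_2(t,x).$$
Since $V_{xx}\ge0$, the function $\ell_2(t,\cdot)$ is nondecreasing on $C_t$.

We claim that $\ell_1(t,\cdot)$ is also nondecreasing on $C_t$. Take $x<x'$ in $C_t$. Run independent Brownian motions from $(t,x)$ and $(t,x')$, with exit positions $\xi$ and $\xi'$. Until the paths meet, the lower one cannot leave $C$ before the upper one.

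On the event that they meet strictly before the upper one leaves $C$, the pair $(\xi,\xi')$ is exchangeable, by the strong Markov property. On the complementary event, the lower path is at or below $\xi'$ when the upper one leaves. The level $\xi'$ stays outside $C$ from then on, so $\xi\le\xi'$.

The function
$$F(y,y')=\frac{y'-y}{(yy')^2}\,1_{\{y>c,\ y'>c\}}$$
is bounded, antisymmetric, and nonnegative when $y\le y'$. Therefore
$$0\le\mathbb E\,F(\xi,\xi')=\ell_2(t,x)\,\ell_1(t,x')-\ell_1(t,x)\,\ell_2(t,x').$$
As $\ell_2(t,x')\ge\ell_2(t,x)>0$, the claim follows.

*The density.* Let $\tau$ be the exit time from $C$ starting at $(0,0)$. Put
$$\kappa=\frac1{\ell_1(0,0)},\qquad L=\frac{\kappa}{B_\tau}\,1_{\{B_\tau>c\}}.$$
Then $L$ is bounded and has mean one. Its conditional expectation at time $t$ is $\kappa\ell_1(t,B_t)$ before $\tau$, and is $L$ afterwards. Martingale representation and Itô's formula give the required integral, with
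$$\eta_t=\kappa\,\partial_x\ell_1(t,B_t)\,1_{\{t<\tau\}}\ge0.$$
Finally, $LB_\tau=\kappa1_{\{B_\tau>c\}}$ and
$$\alpha=\mathbb E\,u(B_\tau)=\mathbb P(B_\tau>c)-c/\kappa.$$
Hence $\Gamma(L,B_\tau)=c$. $\square$

Keep this value of $\kappa$. Call a process on $[0,1]$ *elementary* if, for some $m$, it is constant on each interval $((j-1)/m,j/m]$, and its value there is a bounded, almost everywhere continuous function of the increments of $B$ over the earlier intervals. Such processes, even with continuous functions, are dense in $L^2(dt\otimes d\mathbb P)$ among the square integrable progressively measurable processes. Write
$$\mathcal E(\mu)=\exp\Big(\int_0^1\mu_t\,dB_t-\frac12\int_0^1\mu_t^2\,dt\Big).$$

**Lemma 7.** *For every $\epsilon>0$ there are elementary processes $\mu\ge0$ and $\theta\in\{0,1\}$, on a common grid, with*
$$\Gamma\Big(\mathcal E(\mu),\int_0^1\theta_t\,dB_t\Big)>c-\epsilon.$$

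*Proof.* The quantity $\Gamma(L,D)$ is continuous in the $L^1$ norm of $LD$. Starting from Lemma 6, we make three changes in turn, each with an arbitrarily small effect on $\Gamma$.

First, replace $L$ by $\delta+(1-\delta)L$ for a small $\delta>0$, and replace $\tau$ by its minimum with the exit time of $B$ from a large interval. Now $D=B_\tau=\int\theta\,dB$ is bounded, where $\theta=1_{[0,\tau]}$. Also $L=\mathcal E(\mu)$, where $\mu_t$ is $(1-\delta)\eta_t$ divided by the time-$t$ conditional expectation of the new $L$. This $\mu$ is nonnegative and square integrable.

Second, approximate $\mu$ in $L^2$ by elementary processes. By taking positive parts we may assume that they are nonnegative. Their exponentials converge to $L$ in probability. They are nonnegative and have mean one, as $L$ does, so they converge in $L^1$. This suffices, because $D$ is bounded.

Third, fix such an elementary $\mu$, so that $\mathcal E(\mu)\in L^2$. Approximate $\theta$ in $L^2$ by an elementary $\theta'$ given by continuous functions. Choose $y\in(1/3,2/3)$ whose level sets under these functions are Lebesgue null. Then $1_{\{\theta'>y\}}$ is elementary and differs from $\theta$ by at most $3|\theta'-\theta|$. The Itô isometry and the Cauchy–Schwarz inequality control the change in $LD$. Finally, pass to a common refinement of the grids. $\square$

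*Proof of part 1.* Take $\mu$ and $\theta$ from Lemma 7, on a grid with $m$ intervals. Let $\nu$ be the law of independent fair signs, and put $\bar w_n=(1-\lambda)\lambda^n/\sigma_\lambda$. Then $\sum_n\bar w_n^2=1$, and $\max_n\bar w_n\to0$ as $\lambda\to1$.

Starting from any fixed date, we can therefore choose consecutive finite blocks of dates $I_1,\dots,I_m$, depending on $\lambda$, with $\sum_{n\in I_j}\bar w_n^2\to1/m$. By the central limit theorem, the sums
$$\Delta_j=\sum_{n\in I_j}\bar w_nz_n$$
converge jointly in law under $\nu$ to the increments of $B$ on the grid. Let $\mu_j$ and $\theta_j$ be the functions that define $\mu$ and $\theta$ on the $j$th interval, evaluated at $\Delta_1,\dots,\Delta_{j-1}$.

Define $\pi$ by
$$\pi(z_n=z\mid\mathcal F_n)=\frac{\exp(\mu_j\bar w_nz)}{2\cosh(\mu_j\bar w_n)}\qquad\text{for }n\in I_j,$$
with fair signs at all other dates. Since $\mu_j\ge0$, the strategy $g$ that always guesses $1$ is $\pi$-optimal. Let $f$ guess $-1$ in the blocks with $\theta_j=1$, and $1$ otherwise. Like every strategy, it is $\nu$-optimal. Since $r(z,1)-r(z,-1)=z$,
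$$R_\lambda(\cdot,g)-R_\lambda(\cdot,f)=\sigma_\lambda D^\lambda,\qquad\text{where }D^\lambda=\sum_j\theta_j\Delta_j.$$
The density of $\pi$ with respect to $\nu$ is
$$L^\lambda=\exp\sum_j\Big(\mu_j\Delta_j-\sum_{n\in I_j}\log\cosh(\mu_j\bar w_n)\Big).$$
The inner sum is $\mu_j^2/(2m)+o(1)$, uniformly in $\omega$. By the continuous mapping theorem, $(L^\lambda,D^\lambda)$ converges in law to $(\mathcal E(\mu),\int\theta\,dB)$.

Moreover, $|L^\lambda D^\lambda|\le\exp\big((1+\sup\mu)\sum_j|\Delta_j|\big)$. This is bounded in $L^2$ uniformly in $\lambda$, because the $\Delta_j$ are independent and $\mathbb E\,e^{t\Delta_j}\le e^{t^2/2}$ for all real $t$. By uniform integrability, $\Gamma(L^\lambda,D^\lambda)>c-\epsilon$ for all $\lambda$ near $1$. Inequality (8) completes the proof.

*Proof of part 2.* The construction uses finitely many dates and can begin at any date. Carry it out successively with $\epsilon=1/k$ and discount factors $\lambda_k\uparrow1$, on consecutive disjoint intervals of dates $U_k$. Let $\pi$ be the product of the resulting laws on the sets $Z^{U_k}$. Always guessing $1$ is $\pi$-optimal.

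Obtain $\nu_k$ from $\pi$ by replacing the $k$th factor with fair signs. Let $f_k$ act as above during $U_k$ and guess $1$ at all other dates. It is $\nu_k$-optimal. Under $\nu_k$, the density $d\pi/d\nu_k$ and the shortfall have the same joint law as in part 1. So (8) gives the lower bound $(c-1/k)\sigma_{\lambda_k}$. $\square$

*Remark.* Part 1 does not depend on how ties are broken. Shift the date-$n$ conditional probabilities of $\nu$ by $\delta2^{-n}$ toward the guess of $f$, and those of $\pi$ toward the guess of $g$. Both strategies become uniquely optimal, and both measures move by at most $2\delta$ in total variation. For fixed $\lambda$, the bound obtained from (8) changes by $O(\delta)$.

### 5.4. Proofs from Section 4

*Proof of Corollary 3.* Let $T_k$ be the test of Theorem 1 at level $1/k$, for $k\ge2$, and put $T(\nu)=\bigcup_kT_k(\nu)$. Then $\nu(T(\nu))=1$ and $\pi\ll_{T(\nu)}\nu$. For each $k$,
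$$H_\lambda(T(\nu);\pi,\nu)\le H_\lambda(T_k(\nu);\pi,\nu)+\pi\big(T(\nu)\setminus T_k(\nu)\big).$$
The first term on the right vanishes as $\lambda\to1$. The second vanishes as $k\to\infty$, by absolute continuity, since the set has $\nu$-measure at most $1/k$. This proves part 1.

For part 2, use the guessing problem with fair signs $\nu$. Choose an integer-valued random variable $J\ge0$ such that
$$\mathbb P\big(J\ge1/(1-\lambda)\big)\ge\sqrt{\epsilon(\lambda)}$$
for all $\lambda$ near $1$. Under $\pi$, let the first $J$ outcomes equal $1$ and the rest be fair signs. Then $\pi\ll\nu$, so $\pi(T)=1$. Always guessing $1$ is $\pi$-optimal, and always guessing $-1$ is $\nu$-optimal. For $\lambda$ near $1$ the harm is therefore at least
$$\mathbb E(1-\lambda^J)\ge(1-e^{-1})\sqrt{\epsilon(\lambda)}.\qquad\square$$

*Proof of Proposition 4.* Under $\nu$ the sequence $L_n$ is a nonnegative supermartingale starting at $1$. The maximal inequality shows that the test has level $\alpha$.

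Every cylinder satisfies $\pi(N_s\cap T(\nu))\le\nu(N_s)/\alpha$. This inequality extends to open sets, and then by regularity to Borel sets. So the restriction of $\pi$ to $T(\nu)$ has a density $Y\le1/\alpha$ with $\mathbb EY\le1$.

Normalize $\|w\|_2=1$ and let $D\in\mathcal D(w)$. The Azuma–Hoeffding inequality gives $\nu(D>x)\le e^{-x^2/2}$ for $x>0$. Hence
$$\mathbb E[YD]\le h+\frac1\alpha\,\mathbb E(D-h)^+\le h+\frac{e^{-h^2/2}}{\alpha h}=h+\frac1h.$$
Now apply Lemma 2. $\square$

*Proof of Theorem 5.* Take $\tau$ from Lemma 6, and put $y=(B_\tau-c)^+/c$. Then $\alpha=\mathbb E[y/(1+y)]$. The variable $y$ is not constant, because $\mathbb EB_\tau=0$ and $\alpha>0$. The strict form of Jensen's inequality, followed by optional sampling, gives
$$\frac{\alpha}{1-\alpha}<\mathbb Ey\le\frac{\mathbb E(B_1-c)^+}{c}.$$
The ratio $\mathbb E(B_1-h)^+/h$ is strictly decreasing in $h$, so $\bar c(\alpha)>c$.

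For the lower bound, put $h=\bar c(\alpha)$ and use the guessing problem with fair signs $\nu$. Fix $\delta>0$, a dyadic rational $\alpha'\in(\alpha,1)$, and a set $Q\in\mathcal F_{n_0}$, for some $n_0$, with $\nu(Q)=\alpha'$. Let $\Delta=\sum_{n\ge n_0}\bar w_nz_n$, and define $\pi$ by
$$\frac{d\pi}{d\nu}=t\Big((1+\delta)1_Q+1_{Q^c\cap\{\Delta>h\}}\Big),$$
where $t$ is the normalizing constant.

Both versions of $\Lambda$ equal $t(1+\delta)$ on $Q$ and are strictly smaller on $Q^c$. A cutoff set with $\nu(T)\ge1-\alpha$ cannot exclude all of $Q$. Its cutoff is therefore at least $t(1+\delta)$, and it contains $Q^c$ up to a null set.

The event $\{\Delta>h\}$ is increasing in each coordinate. So some $\pi$-optimal strategy $g$ guesses $1$ on $Q^c$ from date $n_0$ onward. Let $f$ guess $-1$ at those histories and agree with $g$ elsewhere. The shortfall is $\sigma_\lambda\Delta1_{Q^c}$, and consequently
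$$\frac{H_\lambda(T;\pi,\nu)}{\sigma_\lambda}\ge\frac{(1-\alpha')\,\mathbb E[\Delta;\,\Delta>h]}{(1+\delta)\alpha'+(1-\alpha')\,\nu(\Delta>h)}.$$
As $\lambda\to1$, the variable $\Delta$ converges in law to $B_1$ and stays bounded in $L^2$. If we then let $\delta\downarrow0$ and $\alpha'\downarrow\alpha$, the right side tends to
$$\frac{(1-\alpha)\big(\mathbb E(B_1-h)^++h\,\mathbb P(B_1>h)\big)}{\alpha+(1-\alpha)\,\mathbb P(B_1>h)}=h.\qquad\square$$

## 6. Concluding remarks

The optimal test comes from a minimax argument, and it may use the theory's predictions at histories that never occur. The test of Proposition 4 uses only the forecasts made along the realized path, but it has a larger constant. We do not know whether a test that uses only those forecasts, and is not told the decision problem, can attain $c(\alpha)$.

The optimality of $c(\alpha)$ is a statement about the worst initial belief. Particular beliefs may admit better guarantees.
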